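\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\SM}{\mathtt{SM}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Characterization of\\ Supervised Online Learnability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raman, Subedi, and Tewari showed that the sequential minimax dimension controls
the minimax regret of online learning with any bounded loss. We give a short,
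self-contained proof. Their upper bound passes through an auxiliary learning
game, a discretization of the loss, and a cover by experts. We replace these
with one update rule, which keeps the hypotheses that beat the current
prediction, and two estimates of one sum of weights. For losses in $[0,c]$ and
dimension $1\le d\le T$ at scale $\gamma$, this gives the sharper bound
$\gamma T+c\sqrt{2dT\ln(eT/d)}$. We also correct the dependence of the stated
lower bound on the horizon, and prove the tightness of both bounds directly.
\end{abstract}

\section{Introduction}

Supervised online learning is a game of $T$ rounds. In round $t$, the learner
sees an instance $x_t\in\Xcal$ and draws a prediction $z_t\in\Zcal$ from a
measure $\mu_t$ of its choice. It then sees a label $y_t\in\Ycal$ and pays a
bounded loss $\ell(y_t,z_t)$. Its regret is the amount by which its expected
total loss exceeds that of the best hypothesis in a class
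$\Hcal\subseteq\Zcal^{\Xcal}$. \citet{rst2023,rst2025} introduced the
sequential minimax dimension (SMdim) and used it to bound the optimal regret
from both sides. In particular, sublinear regret is possible exactly when the
SMdim is finite at every scale $\gamma>0$.

Nearly all of their work goes into the upper bound. They first solve an
auxiliary game in which the adversary also announces a bound $\varepsilon_t$ on
the loss of the best hypothesis $h^\star$. These numbers are unavailable in the
real game, so they round them to a grid and build an expert for every choice of
update times and grid values. They then count the experts, construct a good one
recursively, and appeal to a regret bound for prediction with expert advice.
This leads to the following question.
\begin{center}
Does the learner need to guess the losses of the best hypothesis?
\end{center}
It does not. Suppose that $h^\star$ beats a prediction $\mu$ by at least
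$\gamma$ on an example $(x,y)$. The version space is then cut down to the
hypotheses with loss at most $\varepsilon$. For a suitable $\mu$, this keeps
$h^\star$ and lowers the dimension for \emph{every} threshold with
\[
\ell(y,h^\star(x))\;\le\;\varepsilon\;\le\;
\mathbb{E}_{z\sim\mu}[\ell(y,z)]-\gamma .
\]
The original proof aims for the left endpoint, which depends on $h^\star$. We
use the right endpoint, which the learner knows. Our contributions are as
follows.
\begin{itemize}
\item[(i)] We prove the upper bound from the definition of the SMdim. The proof
has no auxiliary game, no grid, and no count of experts, and it cites no other
result.
\item[(ii)] The resulting bound is sharper. It has a smaller constant and no
additive term linear in the dimension $d$, and $\ln T$ becomes $\ln(eT/d)$.
\item[(iii)] We prove the lower bound and both tightness claims directly. As
originally stated, the lower bound can fail at short and at long horizons. We
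make two corrections and show that each is necessary.
\end{itemize}

\subsection{Related Works}

The only earlier proof we know for general losses is that of Raman, Subedi, and
Tewari. Our comparisons refer to its arXiv version \citep{rst2023}. Predicting
so that every error lowers a dimension is the idea of the Standard Optimal
Algorithm of \citet{littlestone1988}. Lemma~\ref{lem:drop} uses his
tree-gluing argument, as does Lemma~3 of \citet{rst2023}. Our lower bound
argument is theirs.

\citet{bps2009} obtained agnostic learners by running the Standard Optimal
Algorithm with all possible update times, and \citet{daniely2015} handled
finitely many classes by also guessing labels. The argument closest to ours is
that of \citet{hanneke2023} for the multiclass $0$-$1$ loss, later extended to
set-valued feedback by \citet{rst2024}. They update on observed labels only, and
ask an expert to do about as well as $h^\star$ rather than to imitate it. Our
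version space update extends theirs to arbitrary bounded losses. For
classification, \citet{alon2021} and \citet{ashkezari2026} remove the
logarithmic factor by longer arguments based on chaining. We do not pursue that
refinement here.

The weighting scheme is assembled from known ideas. The potential is that of
exponential weights \citep{lw1994,cbl2006}. Weighted copies of a learner that
split during the game appear in \citet{cfhw1996} and \citet{auer1999}, and
recently in \citet{attias2026}. A fixed multiplicative price for each switch is
familiar from \citet{herbster1998}. What we add is the choice of threshold,
which makes a two-way split sufficient for every bounded loss.

\section{Preliminaries}

\subsection{Notation}
The sets $\Xcal,\Ycal,\Zcal$ and $\Hcal\subseteq\Zcal^{\Xcal}$ are nonempty.
The set $\Zcal$ carries a $\sigma$-algebra, and $\Pi(\Zcal)$ is the set of its
probability measures. The loss $\ell:\Ycal\times\Zcal\to[0,c]$, where $c>0$, is
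measurable in its second argument. We write
$\ell(y,\mu):=\mathbb{E}_{z\sim\mu}[\ell(y,z)]$, which is linear in $\mu$. We
also write $[n]:=\{1,\dots,n\}$, $\mu_{<t}:=(\mu_1,\dots,\mu_{t-1})$, and
$\mu_{\le t}:=(\mu_1,\dots,\mu_t)$.

\subsection{Supervised Online Learning}
A learner $\Acal$ is a function that assigns a measure $\mu_t\in\Pi(\Zcal)$ to
the past examples $(x_s,y_s)_{s<t}$ and the current instance $x_t$. The minimax
expected regret at horizon $T$ is
\[
\Reg(T):=\inf_{\Acal}\ \sup_{(x_1,y_1),\dots,(x_T,y_T)}\ \sup_{h\in\Hcal}\
\sum_{t=1}^T\bigl(\ell(y_t,\mu_t)-\ell(y_t,h(x_t))\bigr).
\]
The class is \emph{online learnable} if $\limsup_{T\to\infty}\Reg(T)/T\le0$.

\subsection{Combinatorial dimensions}
Fix a scale $\gamma>0$. We say that $h$ \emph{beats} $\mu$ on $(x,y)$ if
$\ell(y,h(x))+\gamma\le\ell(y,\mu)$. For $V\subseteq\Hcal$, let
\[
V[x,\mu,y]:=\{h\in V: h\text{ beats }\mu\text{ on }(x,y)\}.
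\]

\begin{definition}[Sequential minimax dimension \citep{rst2023}]
A tree of depth $k\ge0$ consists of node labels
$\Tcal_t:\Pi(\Zcal)^{t-1}\to\Xcal$ and edge labels $f_t:\Pi(\Zcal)^t\to\Ycal$
for $t\in[k]$. A set $V\subseteq\Hcal$ shatters it at scale $\gamma$ if every
path $(\mu_1,\dots,\mu_k)\in\Pi(\Zcal)^k$ has a witness $h\in V$ that beats
$\mu_t$ on $(\Tcal_t(\mu_{<t}),f_t(\mu_{\le t}))$ for all $t\in[k]$. The
supremum of the depths of such trees is $\SM_\gamma(V)$, with
$\SM_\gamma(\emptyset):=-1$.
\end{definition}

The dimension is monotone in $V$, and it is nonnegative when $V$ is nonempty. A
truncation of a shattered tree is shattered, so $\SM_\gamma(V)\ge k$ exactly
when $V$ shatters a tree of depth $k$.

\section{Bounding Minimax Expected Regret}

\begin{theorem}[Minimax Expected Regret]\label{thm:main}
Let $d_\gamma:=\SM_\gamma(\Hcal)$. The following hold for every
$(\Xcal,\Ycal,\Zcal,\Hcal,\ell)$ and every $T\ge1$.
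\begin{itemize}
\item[(i)] The minimax expected regret satisfies
\begin{equation}\label{eq:upper}
\Reg(T)\le\inf_{\gamma>0}
\Bigl\{\gamma T+c\,d_\gamma+4c\sqrt{d_\gamma T\ln T}\Bigr\}.
\end{equation}
If $1\le d_\gamma\le T$, then in fact
$\Reg(T)\le\gamma T+c\sqrt{2d_\gamma T\ln(eT/d_\gamma)}$.
\item[(ii)] We have $\Reg(n)\ge\gamma n$ for every integer $1\le n\le d_\gamma$.
Hence, if $\sup_{\gamma>0}d_\gamma>0$,
\begin{equation}\label{eq:lower}
\sup_{\gamma>0}\,\gamma\min\{d_\gamma,T\}\le\max_{n\in[T]}\Reg(n).
\end{equation}
\end{itemize}
There are problems for which \eqref{eq:upper} is tight up to a factor
$O(\sqrt{\ln T})$, and problems for which \eqref{eq:lower} is an equality.
\end{theorem}

It follows that $\Hcal$ is online learnable if and only if $d_\gamma<\infty$
for every $\gamma>0$.

Inequality \eqref{eq:upper} is exactly the upper bound in Theorem~2 of
\citet{rst2023}. Their lower bound is stated as
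$\sup_\gamma\gamma d_\gamma\le\Reg(T)$. Their proof, however, builds a stream of
length $d_\gamma$, so it shows $\gamma d_\gamma\le\Reg(d_\gamma)$, which is
contained in (ii). The stated form is false in general:
Appendix~\ref{app:tight} shows that neither the minimum nor the maximum in
\eqref{eq:lower} can be dropped. For the usual classification and regression
losses, the maximum can be replaced by $\Reg(T)$. We prove this along with (ii)
in Appendix~\ref{app:lower}, and we prove tightness in
Appendix~\ref{app:tight}.

The upper bound uses one property of the dimension.

\begin{lemma}[Dimension Drop]\label{lem:drop}
Let $V\subseteq\Hcal$ be nonempty with $\SM_\gamma(V)<\infty$. For every
$x\in\Xcal$, there is a measure $\nu_{V,x}\in\Pi(\Zcal)$ such that
$\SM_\gamma(V[x,\nu_{V,x},y])<\SM_\gamma(V)$ for all $y\in\Ycal$.
\end{lemma}

\begin{proof}
Let $k=\SM_\gamma(V)$. If no such measure exists, then every $\mu$ has a label
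$y_\mu$ for which $V[x,\mu,y_\mu]$ shatters a tree of depth $k$. Take a root
labeled $x$, label its edge $\mu$ by $y_\mu$, and attach that tree below the
edge. The witnesses for this subtree lie in $V[x,\mu,y_\mu]$, so they also beat
$\mu$ at the root. Thus $V$ shatters a tree of depth $k+1$, a contradiction.
\end{proof}

Fix a choice of these measures. Algorithm~\ref{alg:split} keeps a finite list
of weighted version spaces, with repetitions allowed. In each round, a version
space both stays as it is, paying for its loss, and shrinks to the hypotheses
that beat its prediction, paying a fixed price.

\begin{algorithm}[ht]
\caption{Stay or Shrink}\label{alg:split}
\textbf{Input:} a scale $\gamma$ with $\SM_\gamma(\Hcal)<\infty$, a rate
$\eta>0$, and a price $p\in(0,1]$.

Start with the single pair $(\Hcal,1)$. For $t=1,\dots,T$:
\begin{enumerate}
\item On seeing $x_t$, play the mixture
$\mu_t=\sum_{(V,w)}w\,\nu_{V,x_t}\big/\sum_{(V,w)}w$.
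\item On seeing $y_t$, replace each pair $(V,w)$ by its two successors
\[
\underbrace{\bigl(V,\ w\,e^{-\eta\,\ell(y_t,\nu_{V,x_t})}\bigr)}_{\text{stay}}
\qquad\text{and}\qquad
\underbrace{\bigl(V[x_t,\nu_{V,x_t},y_t],\ p\,w\bigr)}_{\text{shrink}},
\]
omitting the second if its set is empty.
\end{enumerate}
\end{algorithm}

\subsection{Proof of Upper Bound in Theorem \ref{thm:main}}

\begin{proof}
Fix $\gamma$ with $d:=d_\gamma<\infty$, a stream, and any $h\in\Hcal$. Run
Algorithm~\ref{alg:split}, and let $W_t$ be the total weight after round $t$,
so that $W_0=1$. We bound $W_T$ from both sides.

Since $e^{-a}\le1-a+a^2/2$ for $a\ge0$ and $\ell(y_t,\cdot)$ is linear,
\[
W_t\le W_{t-1}\bigl(1-\eta\,\ell(y_t,\mu_t)+\eta^2c^2/2+p\bigr).
\]
Using $1+a\le e^a$ and multiplying over $t$, we get
\begin{equation}\label{eq:above}
\ln W_T\le-\eta\sum_{t=1}^T\ell(y_t,\mu_t)+\frac{\eta^2c^2T}{2}+pT .
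\end{equation}

Next, follow one chain of successors from $(\Hcal,1)$. At a pair $(V,w)$ in
round $t$, shrink if $h$ beats $\nu_{V,x_t}$ on $(x_t,y_t)$, and stay
otherwise. Every set in the chain contains $h$, so its dimension is
nonnegative. By Lemma~\ref{lem:drop}, the chain therefore shrinks at most $d$
times. Whenever it stays, $\ell(y_t,\nu_{V,x_t})<\ell(y_t,h(x_t))+\gamma$. Its
final weight is at most $W_T$, so, as $p\le1$ and $\ell\ge0$,
\begin{equation}\label{eq:below}
\ln W_T\ge d\ln p-\eta\sum_{t=1}^T\bigl(\ell(y_t,h(x_t))+\gamma\bigr).
\end{equation}
Comparing \eqref{eq:above} with \eqref{eq:below}, for every stream and every
$h$, gives
\[
\Reg(T)\le\gamma T+\frac{pT+d\ln(1/p)}{\eta}+\frac{\eta c^2T}{2}.
\]

It remains to choose the parameters. If $d=0$, take $p=\eta^2$ and let
$\eta\to0$ to get $\Reg(T)\le\gamma T$. If $1\le d\le T$, take $p=d/T$ and
$\eta=c^{-1}\sqrt{2d\ln(eT/d)/T}$ to get
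\[
\Reg(T)\le\gamma T+c\sqrt{2dT\ln(eT/d)}.
\]
For $1\le d<T$, we have $T\ge2$ and hence $\ln(eT/d)\le3\ln T$, so this is at
most $\gamma T+4c\sqrt{dT\ln T}$. Finally, for $d_\gamma\ge T$, finite or not,
we have $\Reg(T)\le cT\le c\,d_\gamma$. This proves \eqref{eq:upper}.
\end{proof}

\appendix

\section{Proof of Lower Bound in Theorem \ref{thm:main}}\label{app:lower}

Let $1\le n\le d_\gamma$, and take a tree of depth $n$ shattered by $\Hcal$ at
scale $\gamma$. Given a learner, present $x_t=\Tcal_t(\mu_{<t})$, compute its
measure $\mu_t$, and set $y_t=f_t(\mu_{\le t})$. This defines a fixed stream,
because $\mu_t$ is a function of the past examples and $x_t$. The witness of
the path $(\mu_1,\dots,\mu_n)$ beats the learner in every round, so
$\Reg(n)\ge\gamma n$. Taking $n=\min\{d_\gamma,T\}$ at each scale with
$d_\gamma\ge1$ gives \eqref{eq:lower}. \qed

\medskip\noindent\textbf{Padding.}
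Suppose that every such witness has zero loss on some example. Repeating that
example extends the stream to length $T$ without lowering the regret against
the witness. Then \eqref{eq:lower} holds with $\Reg(T)$ on the right. This
applies whenever $\Ycal=\Zcal$ and $\ell(y,y)=0$ for all $y$. It also applies
to every $\{0,1\}$-valued loss, since a witness then has zero loss on
$(x_1,y_1)$.

\section{Proof of Tightness in Theorem \ref{thm:main}}\label{app:tight}

Fix $d\ge1$. In both examples, $\Xcal=[d]$, $\Ycal=\{0,1\}$, and
$\Hcal=\{0,1\}^{\Xcal}$.

\medskip\noindent\textbf{The upper bound.}
Let $\Zcal=\{0,1\}$, $\ell(y,z)=\ind\{y\ne z\}$, and $T\ge d$. In a shattered
tree, follow a path that, at each repeated instance, puts all its mass on the
label last seen there. The witness of this path is correct in every round. At a
repeated instance the label would therefore repeat too, and the measure would
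have zero loss and could not be beaten. So no instance repeats, and
$d_\gamma\le d$ for all $\gamma>0$. The right side of \eqref{eq:upper} is thus
at most $d+4\sqrt{dT\ln T}$.

For the matching bound, we use the standard random-label argument
\citep{bps2009}. Cycle through the instances with independent uniform labels.
Every learner has expected loss $T/2$. Each instance appears some number
$m\ge\lfloor T/d\rfloor\ge T/(2d)$ of times, and its majority label has loss
$(m-|S|)/2$, where $S$ is a sum of $m$ independent uniform signs. Since
$\mathbb{E}S^2=m$ and $\mathbb{E}S^4\le3m^2$, H\"older's inequality gives
$\mathbb{E}|S|\ge(\mathbb{E}S^2)^{3/2}(\mathbb{E}S^4)^{-1/2}\ge\sqrt{m/3}$.
Summing over the instances yields $\Reg(T)\ge\sqrt{dT/24}$. Hence
\eqref{eq:upper} is tight up to a factor $O(\sqrt{\ln T})$.

\medskip\noindent\textbf{The lower bound.}
As in the tightness example of \citet{rst2024}, we give the learner predictions
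that no hypothesis uses. Let $\Zcal=\{0,1,0',1'\}$ and $0\le\beta<1/4$. For
$b\in\{0,1\}$, set
\[
\ell(y,b)=\beta+\ind\{y\ne b\},\qquad \ell(y,b')=\tfrac12\ind\{y\ne b\}.
\]
Every $z$ satisfies $\ell(0,z)+\ell(1,z)\ge1/2$, so every $\mu$ has a label $y$
with $\ell(y,\mu)\ge1/4$. Put such a label on each edge $\mu$ of the tree with
$\Tcal_t\equiv t$ for $t\in[d]$. Along any path, the hypothesis that matches
the labels has loss $\beta$ in each round. Therefore $d_{1/4-\beta}\ge d$.

Consider the learner that plays uniformly on $\{0',1'\}$ at a new instance, and
otherwise plays $b'$, where $b$ is the label last seen at that instance. It
pays $1/4$ for each new instance and $1/2$ each time the label of an instance
changes. Any $h\in\Hcal$ errs in one of the two rounds that form a change, and
each round belongs to at most two changes. So the changes cost at most
$\sum_t\ind\{y_t\ne h(x_t)\}$, and for all $T\ge1$,
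\begin{equation}\label{eq:example}
\Reg(T)\le\tfrac14\min\{d,T\}-\beta T .
\end{equation}
For $\beta=0$, this shows that \eqref{eq:lower} is an equality for every $T$,
with both sides equal to $\frac14\min\{d,T\}$. Letting $T\to\infty$ gives
$\sup_\gamma\gamma d_\gamma=d/4$. By padding,
$\Reg(T)=\sup_\gamma\gamma d_\gamma$ for every $T\ge d$. \qed

\medskip\noindent\textbf{Both corrections are necessary.}
For $\beta=0$ and $T<d$, inequality \eqref{eq:example} gives
$\max_{n\in[T]}\Reg(n)\le T/4<\frac14d_{1/4}$. So the minimum in
\eqref{eq:lower} cannot be dropped. For $\beta=1/8$ and $T>2d$, it gives
$\Reg(T)<0$, although $d_{1/8}\ge1$. So the maximum cannot in general be
replaced by $\Reg(T)$.

\end{document}
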